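# Local Traps of Balanced EM: A Nearly Sharp Separation Threshold for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn-EM fits a mixture while reweighting its centers so that each receives the same share of the data. This removes some local traps of EM, but it has been open whether any remain when the true weights are equal, and up to what separation. We show that traps survive until the separation is almost linear in the number of components $K$. We construct equally weighted Gaussian mixtures with separation of order $K/\sqrt{\log K}$ whose population entropic optimal transport loss has a strict, non-global local minimum that attracts Sinkhorn-EM. We also prove a converse. Separation $CK$ excludes all traps when the diameter is comparable to the separation, as it is in our construction, and separation $CK^{3/2}\sqrt{\log K}$ excludes them for every geometry. Neither bound depends on the dimension.

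## 1 Introduction

Local optima are a basic obstacle to learning mixture models. Srebro (2007) asked whether they disappear when an equally weighted Gaussian mixture is fitted to infinitely many samples from the model. EM behaves well for two components (Xu et al., 2016; Daskalakis et al., 2017). However, Jin et al. (2016) found bad local optima with three components, at arbitrarily large separation. In these optima, several fitted centers share one component while another center covers several.

Such solutions give the centers very uneven shares of the data. A natural remedy is to reweight the centers until the histogram of assignments is flat, as flat histogram samplers do for energy levels (Wang and Landau, 2001). This yields Sinkhorn-EM (Mena et al., 2020), which minimizes an entropic optimal transport loss. Mena (2026) proved that this loss avoids the configurations in which several centers share a component. His experiments nevertheless show performance deteriorating as the number of components grows, which suggests that other traps exist. To our knowledge, Srebro's question has remained open for this loss. No trap has been exhibited for equal weights, and the separation needed to exclude traps has been unknown.

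This paper shows that traps exist and locates the separation at which they disappear. For mixtures whose diameter is comparable to their separation, the threshold is linear in the number of components, up to a factor $\sqrt{\log K}$. The lower bound comes from a configuration that spreads the mass of a missed component over many thin paths. The upper bound interprets the curvature of the loss through an electrical network.

## 2 Balanced EM

Let $K\ge2$ and $X=\mu_Z+\xi\in\mathbb R^d$, where $Z$ is uniform on $\{1,\dots,K\}$ and $\xi\sim N(0,I_d)$ is independent of $Z$. The *separation* and the *aspect ratio* are
$$\Delta=\min_{j\ne j'}|\mu_j-\mu_{j'}|>0,\qquad \kappa=\max_{j,j'}|\mu_j-\mu_{j'}|/\Delta .$$
We fit centers $\theta=(\theta_1,\dots,\theta_K)$ to the law of $X$. A *relabeling* is a permutation of $\mu=(\mu_1,\dots,\mu_K)$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^{Kd}$ and for the operator norm.

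### 2.1 The unweighted assignment

Given log-weights $b\in\mathbb R^K$, a point $x$ is assigned to center $k$ with probability
$$r_k(x)=\frac{\exp(b_k-|x-\theta_k|^2/2)}{\sum_l\exp(b_l-|x-\theta_l|^2/2)}.\tag{1}$$
EM uses $b=0$. The share $\mathbb E\,r_k(X)$ of a center may then be far from $1/K$.

### 2.2 How to flatten the histogram

Up to an additive constant, the entropic optimal transport loss is
$$L(\theta)=\max_{b\in\mathbb R^K}\Big\{\frac1K\sum_kb_k-\mathbb E\log\sum_k e^{\,b_k-|X-\theta_k|^2/2}\Big\}.\tag{2}$$
The maximizer $b(\theta)$ is unique up to a common shift. It is characterized by the flat histogram condition
$$\mathbb E\,r_k(X)=1/K\quad\text{for every }k.\tag{3}$$
The global minimizers of $L$ are exactly the relabelings (Lemma B1). We call any other local minimizer a *trap*.

### 2.3 Estimation via Sinkhorn-EM

> **Algorithm 1: Sinkhorn-EM** (Mena et al., 2020). Repeat:
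>
> **[1.] (Balancing step)** Compute log-weights $b(\theta)$ that satisfy (3).
>
> **[2.] (Averaging step)** Replace $\theta$ by $M(\theta)$, where $M_k(\theta)=K\,\mathbb E[r_k(X)X]$.

### 2.4 Related work

Our results differ from earlier ones in three respects.

First, convergence to the true parameter has been studied for a symmetric two-component model (Mena et al., 2020; Mena, 2026; Gonzalez and Mena, 2026). For general $K$, the closest result is Theorem 2 of Mena (2026). It excludes stationary points at which too many centers crowd a separated group of components. Our traps have no two centers close together, and our converse covers every stationary point.

Second, the relevant scale is much larger than the familiar one. Separation of order $\sqrt{\log K}$ suffices for learning from polynomially many samples (Regev and Vijayaraghavan, 2017) and for local convergence of EM (Kwon and Caramanis, 2020). Removing the traps of $L$ requires nearly linear separation. The likelihood has no such threshold, since its traps persist at arbitrarily large separation (Jin et al., 2016; see also Chen et al., 2024).

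Third, we control stability through effective resistances. The ingredients are classical: the theorems of Birkhoff and Foster, the Brascamp–Lieb inequality, and the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986). We are not aware of an earlier use of this combination for mixtures.

## 3 Theoretical study of the landscape

### 3.1 Stability analysis

Let $J(\theta)$ be the Jacobian of $M$. It is symmetric and positive semidefinite, and
$$K\nabla L=\theta-M(\theta),\qquad K\nabla^2L=I-J(\theta).$$
A fixed point of $M$ is therefore a strict local minimum if $\|J\|<1$, and it is not a local minimum if $\|J\|>1$. The key estimate says that a stable center cannot draw its data from components that are far apart.

**Lemma 1 (Stability, informal version of Lemma C1).** *Suppose that $\|J(\theta)\|\le2$ and that the centers have diameter $t$. Then, for every center, the means of the components assigned to it have variance $O(K(1+t))$.*

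A center that mixes components has variance at least of order $\Delta^2$. When $t$ is of order $\Delta$, the lemma allows this only for $\Delta=O(K)$.

### 3.2 The separation threshold

Our first theorem shows that stable mixing does occur almost up to this limit.

**Theorem 1 (Existence of traps).** *There is an absolute constant $C$ with the following property. Let $m\ge1$ and $n\ge2$ be integers, let $K=m(2n+1)$ and $d\ge m+n+1$, and suppose that*
$$C\log^{3/2}K\le\Delta\le\frac{n}{C\sqrt{\log K}}.$$
*Then some mixture with separation $\Delta$ and $\kappa\le4$ has a fixed point $\theta^\circ$ of $M$ such that:*

1. *$\|J(\theta^\circ)\|\le1/2$. Thus $\theta^\circ$ is a strict local minimum of $L$, and Sinkhorn-EM converges to it from an open set.*
2. *At least $m$ true means are at distance at least $1.9\Delta$ from every center of $\theta^\circ$.*

Taking $m=1$ gives traps at separation of order $K/\sqrt{\log K}$. Taking $n$ of order $\log^2K$ gives traps that miss $\Omega(K/\log^2K)$ components at polylogarithmic separation.

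**Theorem 2 (Absence of traps).** *There is an absolute constant $C$ such that the following holds in every dimension. Suppose that*
$$\Delta\ge C\min\big\{\kappa K,\ K^{3/2}\sqrt{\log K}\big\}.$$

1. *Every stationary point of $L$ other than a relabeling has $\|J\|>2$. In particular, $L$ has no traps.*
2. *The initial points from which Sinkhorn-EM converges to a limit other than a relabeling form a Lebesgue null set.*

Let $\Delta^\star(K)$ be the supremum of the separations at which some $K$-component mixture with $\kappa\le4$ has a trap. For all large odd $K$, the two theorems give
$$\frac{cK}{\sqrt{\log K}}\le\Delta^\star(K)\le CK$$
with absolute constants $c,C>0$.

**Discussion of the remaining gaps.** The bounds differ by a factor $\sqrt{\log K}$. Without a bound on $\kappa$, we only place the threshold between $K$ and $K^{3/2}$, up to logarithms. All statements concern the population loss. We do not bound the time needed to leave a saddle, or the probability that a particular random initialization reaches a trap.

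## 4 An explicit trap

Let $e_0,e_1,\dots,e_n,f_1,\dots,f_m$ be orthonormal and put $s=\Delta/\sqrt2$. The mixture consists of $m$ copies of one pattern. Copy $a$ has the following means:

- a *source* at $s(f_a+4e_0)$;
- a *first layer* at $s(f_a+2e_0+2e_i)$, for $i=1,\dots,n$;
- a *second layer* at $s(f_a+e_i)$, for $i=1,\dots,n$.

The separation is $\sqrt2\,s=\Delta$ and the diameter is at most $\sqrt{19}\,s$, so $\kappa<4$.

The reference configuration $\bar\theta$ has a center at every layer mean. The center whose index is that of a source is instead placed at $sf_a$, and we call it a *sink*.

Give the first layer, the second layer and the sinks the log-weights $0$, $5s^2/2$ and $6s^2/2$. The *score* of center $k$ at mean $j$ is $b_k-|\mu_j-\theta_k|^2/2$. Table 1 lists the scores at $\bar\theta$.

**Table 1.** Scores within one copy, in units of $s^2/2$, with $i'\ne i$. Scores across different copies are lower by $2$.

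| Mean \ Center | first, $i$ | first, $i'$ | second, $i$ | second, $i'$ | sink |
|---|---|---|---|---|---|
| source | **−8** | **−8** | −12 | −12 | −10 |
| first, $i$ | **0** | −8 | **0** | −4 | −2 |
| second, $i$ | −5 | −9 | **5** | 3 | **5** |

We call the bold pairs within a copy *active*. At each mean, the active centers tie and all other centers trail by at least two units.

The mass of the source passes to the sink along $n$ paths, each carrying about $1/n$. The sink is pulled weakly in $n$ orthogonal directions, so no single direction is unstable. Section B turns this picture into a proof.

## 5 Conclusion

Flattening the histogram of assignments does not remove all local traps of a Gaussian mixture at moderate separation. It removes them above a threshold that, for bounded aspect ratio, is linear in $K$ up to a factor $\sqrt{\log K}$. It remains to determine the threshold for unbounded aspect ratio and in fixed dimension.

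## Broader Impact

This work is theoretical. It shows that stable and perfectly balanced assignments do not certify that every cluster has been found, even when the clusters are very well separated.

## References

- G. Birkhoff. Tres observaciones sobre el álgebra lineal. *Univ. Nac. Tucumán Rev. A*, 1946.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Y. Chen, D. Song, X. Xi and Y. Zhang. Local minima structures in Gaussian mixture models. *IEEE Trans. Inf. Theory*, 2024.
- C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.
- R. Foster. The average impedance of an electrical network. *Reissner Anniversary Volume*, 1949.
- T. Gonzalez and G. Mena. Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647, 2026.
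- C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright and M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.
- D. Klein and M. Randić. Resistance distance. *J. Math. Chem.*, 1993.
- J. Kwon and C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. *COLT*, 2020.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- G. Mena. On model-based clustering with entropic optimal transport. arXiv:2605.03240, 2026.
- G. Mena, A. Nejatbakhsh, E. Varol and J. Niles-Weed. Sinkhorn EM: an expectation-maximization algorithm based on entropic optimal transport. arXiv:2006.16548, 2020.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.
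- N. Srebro. Are there local maxima in the infinite-sample likelihood of Gaussian mixture estimation? *COLT*, 2007.
- F. Wang and D. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.*, 2001.
- J. Xu, D. Hsu and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*, 2016.

---

# Supplementary Material

Section A states the classical results that we use. Section B proves Theorem 1, and Section C proves Theorem 2. All constants in $O(\cdot)$ are absolute.

## A Background

### A.1 Electrical networks

Consider a connected multigraph on $N$ vertices with conductances $w_e>0$. The energy of a function $f$ on the vertices is $\mathcal E(f)=\sum_{e=xy}w_e(f(x)-f(y))^2$. The effective resistance is
$$R(x,y)=\sup_{f\text{ nonconstant}}\frac{(f(x)-f(y))^2}{\mathcal E(f)}.$$
It is a metric (Klein and Randić, 1993), and $\sum_{e=xy}w_eR(x,y)=N-1$ (Foster, 1949).

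### A.2 Other tools

- **Birkhoff (1946).** For every doubly stochastic matrix $\Pi$, there is a random permutation $\sigma$ with $\mathbb P(\sigma(j)=k)=\Pi_{jk}$.
- **Brascamp and Lieb (1976).** Under a density proportional to $e^{-V}$ with $\nabla^2V\succeq I$, the projection on any unit vector has variance at most $1$.
- **Poincaré–Miranda theorem.** Let $F_1,F_2$ be continuous on a rectangle. If each $F_i$ has opposite signs on the two sides where the $i$-th coordinate is extreme, then $F_1$ and $F_2$ have a common zero.
- **Lee et al. (2019).** Let $g$ be a $C^1$ self-map of a Euclidean space with everywhere invertible Jacobian. The points whose iterates converge to a fixed point with a Jacobian eigenvalue of modulus greater than $1$ form a null set.

## B Stability analysis and existence of traps

### B.1 The Sinkhorn-EM map

Write $\mathbb E_j$ for expectation with $X=\mu_j+\xi$. For the assignment (1), define
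$$\Pi_{jk}=\mathbb E_jr_k,\qquad w^j_{kl}=\mathbb E_j[r_kr_l],\qquad q_{jk}=\mathbb E_j[r_k(1-r_k)],\qquad \nu_{jk}=\frac{\mathbb E_j[r_k\xi]}{\Pi_{jk}}.$$
Unless stated otherwise, $b=b(\theta)$. Then $\Pi$ is doubly stochastic, and
$$M_k=\sum_j\Pi_{jk}(\mu_j+\nu_{jk}),\qquad\sum_k\Pi_{jk}\nu_{jk}=0.$$

Put $\ell_{kl}=|\theta_k-\theta_l|$, $\lambda=\log(eK)$ and $h(p)=p\log(e/p)$. On $[0,1]$, the function $h$ is increasing, concave and subadditive, and $h(p)\le tp+e^{-t}$ for all $t\geq 0$. The function $p\sqrt{\log(e/p)}$ is also increasing there.

The next facts are essentially known (Mena et al., 2020; Mena, 2026). We prove them in the form that we need.

**Lemma B1.** *The loss $L$ is smooth, its global minimizers are the relabelings, and $K\nabla L=\theta-M(\theta)$. The Jacobian $J$ is symmetric, and*
$$\langle v,Jv\rangle=\min_{c\in\mathbb R^K}\sum_j\mathbb E_j\sum_{k<l}r_kr_l\big(\langle v_k-v_l,X\rangle+c_k-c_l\big)^2.\tag{4}$$

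**Proof.** Substituting $b_k=a_k+|\theta_k|^2/2$ in (2) gives $KL=\frac12\|\theta\|^2-G(\theta)+\text{const}$, where
$$G(\theta)=\min_a\Big\{\sum_j\mathbb E_j\log\sum_ke^{a_k+\langle\theta_k,X\rangle}-\sum_ka_k\Big\}.$$
The expression in braces is smooth. Modulo common shifts of $a$, it is coercive in $a$ and has a positive definite Hessian in $a$. Its minimizer is therefore unique up to shifts, is characterized by (3), and is smooth in $\theta$.

The envelope theorem gives $\nabla G=M$. The joint Hessian in direction $(v,c)$ is the sum in (4). Taking its Schur complement proves (4).

Choosing $b=0$ shows that $L(\theta)\ge-\mathbb E\log\sum_ke^{-|X-\theta_k|^2/2}$. Equality holds at $\mu$, where $b=0$ satisfies (3). Hence $L(\theta)-L(\mu)$ is at least the Kullback–Leibler divergence between the true and fitted mixtures. By identifiability, this divergence vanishes only at relabelings. ∎

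### B.2 Proof of Theorem 1

We use the mixture of Section 4, and Lemma B2 below. Put $\delta=K^{-10}$. The hypotheses give $s\le K$, and they make $n$ and $s/\sqrt\lambda$ as large as we wish when $C$ is large.

The group $S_m\times S_n$ permutes the vectors $f_1,\dots,f_m$ and $e_1,\dots,e_n$, and acts correspondingly on the indices. Let $\mathcal B$ be the set of equivariant configurations $\theta$ with $|\theta_k-\bar\theta_k|\le s/100$ for all $k$. This set is compact and convex, and it contains $\bar\theta$.

Fix $\theta\in\mathcal B$. Then $0.98s\le\ell_{kl}\le4s$ for $k\ne l$. Moreover, moving from $\bar\theta$ to $\theta$ changes each $|\mu_j-\theta_k|^2$ by at most $(2\sqrt{19}/100+10^{-4})s^2<0.1s^2$.

**Step 1: the balancing weights.** For $\alpha,\beta\in[-0.3,0.3]$, give the first layer, the second layer and the sinks the log-weights
$$0,\qquad(5+\alpha)s^2/2,\qquad(6+\alpha+\beta)s^2/2.$$
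Suppose that the score of $k$ at $\mu_j$ trails that of some $l$ by at least $0.1$ units, that is, by $s^2/20$. Then
$$r_k(\mu_j+\xi)\le\min\{1,\ e^{-s^2/20+\langle\theta_k-\theta_l,\xi\rangle}\},$$
and consequently
$$\Pi_{jk}\le e^{-s^2/40}+\mathbb P\big(N(0,16s^2)>s^2/40\big)\le\delta.\tag{5}$$
By Table 1, every inactive pair trails by at least $2-0.2-0.6$ units. So all inactive pairs satisfy (5).

Call $\sum_j\Pi_{jk}$ the mass of center $k$. Within one copy, let $F_1$ be the total mass of the first-layer centers and $F_2$ the mass of the sink.

At a first-layer mean, the score of the active second-layer center minus that of its own center lies within $0.2$ units of $\alpha$. At a second-layer mean, the score of the sink minus that of its own center lies within $0.2$ units of $\beta$. Therefore (5) gives
$$\begin{aligned}
\alpha=-0.3:&\quad F_1\ge(n+1)(1-K\delta)>n, &\qquad \alpha=0.3:&\quad F_1\le1+K^2\delta<n,\\
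\beta=-0.3:&\quad F_2\le K\delta<1, &\qquad \beta=0.3:&\quad F_2\ge n(1-K\delta)>1.
\end{aligned}$$
By the Poincaré–Miranda theorem, some $(\alpha,\beta)$ has $F_1=n$ and $F_2=1$. By symmetry, and because the total mass is $K$, every center then has mass $1$. These weights are therefore $b(\theta)$.

Symmetry also shows that each active source-to-first-layer entry of $\Pi$ is at most $1/n$. The same holds for each active second-layer-to-sink entry. Summing the column of a first-layer center, and the row of a second-layer mean, now gives
$$\Pi_{kk}\ge1-1/n-K\delta\ge1-2/n\qquad\text{for every layer index }k.\tag{6}$$

**Step 2: a fixed point.** Consider the vector $\sum_j\Pi_{jk}(\mu_j-\bar\theta_k)$. For a layer center, (6) bounds its norm by $10s/n$. For a sink, its active terms are the orthogonal vectors $se_i$ with coefficients at most $1/n$, so its norm is at most $s/\sqrt n+5sK\delta$. By Lemma B2(i),
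$$|M_k(\theta)-\bar\theta_k|\le10s/\sqrt n+2\sqrt\lambda\le s/100.$$
Since $M(\theta)$ is equivariant, $M$ maps $\mathcal B$ into itself. Brouwer's theorem gives a fixed point $\theta^\circ\in\mathcal B$.

Each of the $m$ sources is at distance at least $(\sqrt8-0.01)s>1.9\Delta$ from every center of $\theta^\circ$. This proves the second claim.

**Step 3: the Jacobian.** Apply Lemma B2(ii) with $y_k=\theta_k-\theta_j$, and then Lemma B2(i):
$$\sum_kq_{jk}=2\sum_{k<l}w^j_{kl}\le\frac3{s^2}\sum_{k<l}w^j_{kl}\ell_{kl}^2\le\frac{24}s\sum_{k\ne j}\Pi_{jk}\sqrt{\log(e/\Pi_{jk})}.$$

- For a layer mean, one entry in the last sum is at most $2/n$ and the others are at most $\delta$. The right side is $O(\sqrt\lambda/(ns))$.
- For a source, the right side is $O(\sqrt\lambda/s)$, and its $n$ active values $q_{jk}$ are equal by symmetry.

Hence every active pair satisfies
$$q_{jk}\le q:=\frac{C_1\sqrt\lambda}{ns}\le1$$
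for an absolute constant $C_1\ge1$. Inactive pairs satisfy $q_{jk}\le\Pi_{jk}\le\delta$.

Now apply Lemma B2(iii) with $y_k=\bar\theta_k$ and an arbitrary direction $v$, which need not be equivariant. A layer center has only one active mean with $\mu_j\ne\bar\theta_k$, and it lies at squared distance at most $8s^2$. For a sink, orthogonality gives
$$\sum_{j\text{ active}}\langle v_k,\mu_j-\bar\theta_k\rangle^2=\sum_{i=1}^n\langle v_k,se_i\rangle^2\le s^2|v_k|^2.$$
Each center has at most $n$ active means, and $q\ge K^{-2}$. It follows that
$$\|J\|\le32qs^2+76K\delta s^2+16nh(q)+16Kh(\delta)=O\Big(\frac{s\sqrt\lambda}n+\frac{\lambda^{3/2}}s+\frac1K\Big).$$
This is at most $1/2$ when $C$ is large. Thus $\nabla^2L(\theta^\circ)\succeq I/(2K)$, and $M$ is a contraction on a small ball around $\theta^\circ$. ∎

### B.3 Technical lemma

**Lemma B2.** *For every $\theta$, all vectors $y_1,\dots,y_K\in\mathbb R^d$ and every $v\in\mathbb R^{Kd}$:*

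*(i) $|\nu_{jk}|^2\le4\log(e/\Pi_{jk})$. Hence $\sum_j\Pi_{jk}|\nu_{jk}|^2\le4\lambda$ and $|M_k-\sum_j\Pi_{jk}\mu_j|\le2\sqrt\lambda$.*

*(ii) $\sum_{k<l}w^j_{kl}\langle\theta_k-\theta_l,y_k-y_l\rangle=\sum_k\Pi_{jk}\langle y_k,\nu_{jk}\rangle$.*

*(iii) $\langle v,Jv\rangle\le\sum_{j,k}\big(4q_{jk}\langle v_k,\mu_j-y_k\rangle^2+16h(q_{jk})|v_k|^2\big)$.*

**Proof.** Let $0\le f\le1$, let $p=\mathbb Ef(\xi)>0$, and let $u$ be a unit vector. Apply Jensen's inequality under the law of $\xi$ reweighted by $f/p$. Since $\mathbb Ee^{\langle u,\xi\rangle^2/4}=\sqrt2$, we obtain
$$\mathbb E[f\langle u,\xi\rangle^2]\le4p\log(\sqrt2/p)\le4h(p).\tag{7}$$

(i) Take $f=r_k(\mu_j+\cdot)$ in (7). The two consequences follow from $\sum_jh(\Pi_{jk})\le Kh(1/K)=\lambda$.

(ii) Gaussian integration by parts gives $\Pi_{jk}\nu_{jk}=\mathbb E_j\nabla r_k=\sum_lw^j_{kl}(\theta_k-\theta_l)$. Take the inner product with $y_k$ and sum over $k$.

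(iii) Choose $c_k=-\langle v_k,y_k\rangle$ in (4). The integrand is then at most
$$2\sum_kr_k(1-r_k)\langle v_k,X-y_k\rangle^2\le4\sum_kr_k(1-r_k)\big(\langle v_k,\mu_j-y_k\rangle^2+\langle v_k,\xi\rangle^2\big).$$
Apply (7) with $f=r_k(1-r_k)$. ∎

## C Absence of traps above the threshold

### C.1 The stability estimate

Let $\sigma,\sigma'$ be independent random permutations with $\mathbb P(\sigma(j)=k)=\mathbb P(\sigma'(j)=k)=\Pi_{jk}$. Put $x_{jk}=\mu_j+\nu_{jk}$, and define
$$V_k=|x_{\sigma^{-1}(k),k}-x_{\sigma'^{-1}(k),k}|^2,\qquad\omega(t)=\sum_j\ \sum_{k<l:\ \ell_{kl}>t}w^j_{kl}(1+\ell_{kl}).$$

**Lemma C1 (Stability).** *Suppose that $\|J(\theta)\|\le2$. For every nonempty set $T$ of centers, every $t\ge0$ and every $\tau>0$,*
$$\mathbb E\min\Big\{\sum_{k\in T}V_k,\ \tau\Big\}\le24|T|K(1+t)+2\tau\,\omega(t).$$

**Proof.** *The network.* Fix $k$. Take one vertex for each center $l\ne k$, and $K$ vertices $k^{(1)},\dots,k^{(K)}$ in place of $k$. For $l\ne k$, write $l^{(j)}=l$. For each $j$ and each pair $l<l'$, join $l^{(j)}$ and $l'^{(j)}$ by an edge of conductance $w^j_{ll'}>0$. This network is connected and has $2K-1$ vertices. Let $R_k$ be its effective resistance.

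*Stability forces large resistances.* Let $u$ be a unit vector. Take $v_k=u$ and $v_l=0$ for $l\ne k$, and let $c$ attain the minimum in (4). Define $f(l)=c_l$ for $l\ne k$, and $f(k^{(j)})=c_k+\langle u,x_{jk}\rangle$. Comparing its energy with (4) term by term gives
$$\mathcal E(f)\le2\langle v,Jv\rangle+2\sum_j\mathbb E_j\big[r_k\langle u,X-x_{jk}\rangle^2\big].$$
The function $r_k$ is log-concave, and the density proportional to $r_k(x)e^{-|x-\mu_j|^2/2}$ has mean $x_{jk}$. By the Brascamp–Lieb inequality, the last sum is at most $\sum_j\Pi_{jk}=1$. Hence $\mathcal E(f)\le6$. Since $u$ was arbitrary,
$$|x_{jk}-x_{j'k}|^2\le6R_k(k^{(j)},k^{(j')})\qquad\text{for all }j,j'.\tag{8}$$

*Balance provides a path.* Let $j_0,\dots,j_p$ be the cycle of $\sigma^{-1}\circ\sigma'$ that starts at $j_0=\sigma^{-1}(k)$. Then $\sigma'(j_p)=k$, and $\sigma'(j_i)=\sigma(j_{i+1})\ne k$ for $i<p$. The pairs $\big(\sigma(j_i)^{(j_i)},\sigma'(j_i)^{(j_i)}\big)$ therefore form a path from $k^{(j_0)}$ to $k^{(j_p)}$. By (8) and the triangle inequality,
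$$V_k\le6\sum_jR_k\big(\sigma(j)^{(j)},\sigma'(j)^{(j)}\big).$$

*Averaging.* For each $j$, define a metric on the centers by
$$D_j(l,l')=\min\Big\{\tau,\ 6\sum_{k\in T}R_k(l^{(j)},l'^{(j)})\Big\},$$
where each summand is evaluated in its own network. Then $\min\{\sum_{k\in T}V_k,\tau\}\le\sum_jD_j(\sigma(j),\sigma'(j))$. By Lemma C2 below, the expectation of the right side is at most
$$2\sum_j\sum_{l<l'}w^j_{ll'}(1+\ell_{ll'})D_j(l,l').$$
Pairs with $\ell_{ll'}>t$ contribute at most $2\tau\omega(t)$. By Foster's theorem in each network, the other pairs contribute at most $12(1+t)|T|(2K-2)$. ∎

### C.2 Proof of Theorem 2

Let $\theta=M(\theta)$ and $\|J(\theta)\|\le2$. We show that $\theta$ is a relabeling. The hypothesis implies $\Delta\ge CK$. Put
$$S^2=\sum_{j,k}\Pi_{jk}|\mu_j-\theta_k|^2.$$
Lemma C3, Lemma B2(i) and the Cauchy–Schwarz inequality show that every permutation $\pi$ satisfies
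$$\sum_j|\mu_j-\theta_{\pi(j)}|^2\ge S^2-4S\sqrt{K\lambda}-2K\lambda.$$
Consequently,
$$S\ge100\sqrt{K\lambda}\quad\Longrightarrow\quad\sum_j|\mu_j-\theta_{\pi(j)}|^2\ge(0.97S)^2\ \text{ for every }\pi.\tag{9}$$

**Step 1: choosing a length scale.** We claim that there is a $t$ with
$$\omega(t)\le1/100,\qquad1+t=O\big(\min\{\kappa\Delta,\ K^2\lambda\}\big).\tag{10}$$
By Lemma B2(i), the centers have diameter at most $\kappa\Delta+4\sqrt\lambda\le2\kappa\Delta$. Thus $\omega(2\kappa\Delta)=0$, which gives the first option in (10).

For the second option, take $t=1+1200S\sqrt\lambda$. Fix $j$, and let $P_j$ be the projection onto the ball of radius $t/4$ about $\mu_j$. Apply Lemma B2(ii) with $y_k=\theta_k-P_j\theta_k$.

Since $P_j$ is nonexpansive, every inner product on the left of that identity is nonnegative. If $\ell_{kl}>t$, the inner product is at least $\ell_{kl}^2-\ell_{kl}t/2\ge\ell_{kl}t/2$.

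On the right, $|y_k|\le|\theta_k-\mu_j|$, and $y_k=0$ unless $|\theta_k-\mu_j|>t/4$. The pairs $(j,k)$ with this property have total $\Pi$-mass at most $16S^2/t^2\le1$. By concavity, the sum of $\Pi_{jk}|\nu_{jk}|^2$ over them is at most $4K^2h(K^{-2})\le8\lambda$.

Summing over $j$ and using Cauchy–Schwarz gives
$$\frac t2\sum_j\sum_{k<l:\ \ell_{kl}>t}w^j_{kl}\ell_{kl}\le S\sqrt{8\lambda}.$$
As $t\ge1$, this yields $\omega(t)\le12S\sqrt\lambda/t\le1/100$.

It remains to show that $S=O(K^2\sqrt\lambda)$, and we may assume that $S\ge100\sqrt{K\lambda}$. Let $W=(x_{\sigma^{-1}(k),k}-\theta_k)_k$, and define $W'$ from $\sigma'$ in the same way. Stationarity gives $\mathbb EW=0$.

The terms $\nu_{jk}$ contribute a vector to $W$ whose root mean square norm is at most $2\sqrt{K\lambda}\le0.02S$. Hence $\mathbb E\|W\|^2\le(1.02S)^2$, and (9) gives $\mathbb E\|W\|\ge0.9S$.

Put $Y=\|W-W'\|$, so that $Y^2=\sum_kV_k$. Then $\mathbb EY\ge0.9S$ by Jensen's inequality, and $\mathbb EY^2\le2.1S^2$. Since $\min\{Y,2S\}\ge Y-Y^2/(8S)$, we obtain
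$$\mathbb E\min\{Y^2,4S^2\}\ge(0.6S)^2\ge S^2/3.$$
Lemma C1, applied to the set of all centers, now gives
$$S^2/3\le24K^2(2+1200S\sqrt\lambda)+0.08S^2.$$
Thus $S=O(K^2\sqrt\lambda)$, which proves (10).

**Step 2: each center has a dominant component.** Fix $k$, and put $j=\sigma^{-1}(k)$ and $j'=\sigma'^{-1}(k)$. If $j\ne j'$, then either $V_k\ge\Delta^2/4$ or one of $|\nu_{jk}|,|\nu_{j'k}|$ exceeds $\Delta/4$.

Apply Lemma C1 with $T=\{k\}$, $\tau=\Delta^2/4$ and the $t$ of (10). Together with Markov's inequality and Lemma B2(i), it gives
$$\mathbb P(j\ne j')\le\frac{96K(1+t)}{\Delta^2}+\frac2{100}+\frac{128\lambda}{\Delta^2}\le0.1.$$
The last inequality follows from (10) and the hypothesis on $\Delta$.

Therefore $\max_i\Pi_{ik}\ge\sum_i\Pi_{ik}^2\ge0.9$. No row of $\Pi$ can contain two such entries. After relabeling the centers, $\Pi_{kk}\ge0.9$ for every $k$.

**Step 3: the centers equal the means.** Stationarity gives
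$$\Pi_{kk}(\theta_k-\mu_k)=\sum_{j\ne k}\Pi_{jk}(\mu_j-\theta_k)+\sum_j\Pi_{jk}\nu_{jk}.$$
By Cauchy–Schwarz and Lemma B2(i),
$$0.9\|\theta-\mu\|\le\sqrt{0.1}\,S+2\sqrt{K\lambda}.$$
If $S\ge100\sqrt{K\lambda}$, this gives $\|\theta-\mu\|\le0.4S$, which contradicts (9). So $S<100\sqrt{K\lambda}$, and $\|\theta-\mu\|\le40\sqrt{K\lambda}\le\Delta/8$.

By Lemma C4, $\|J\|\le1/2$ on the segment from $\mu$ to $\theta$. Both endpoints are fixed by $M$, so $\theta=\mu$. This proves the first claim.

**Step 4: wrong limits have measure zero.** By (4), the kernel of $J$ consists exactly of the vectors with $v_1=\dots=v_K$. Thus $M$ is invariant under common translations of the centers.

The map $M$ takes values in the affine space $\mathcal A=\{\theta:\sum_k\theta_k=\sum_j\mu_j\}$, whose direction space is the orthogonal complement of that kernel. The restriction of $M$ to $\mathcal A$ therefore has an invertible Jacobian everywhere. At every fixed point other than a relabeling, this Jacobian has an eigenvalue greater than $2$.

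By the theorem of Lee et al., the points of $\mathcal A$ that converge to such a fixed point form a null subset of $\mathcal A$. Translation invariance extends this conclusion to $\mathbb R^{Kd}$. ∎

### C.3 Technical lemmas

**Lemma C2.** *For every metric $D$ on the centers and every $j$,*
$$\sum_{k<l}\Pi_{jk}\Pi_{jl}D(k,l)\le\sum_{k<l}w^j_{kl}(1+\ell_{kl})D(k,l).$$

**Proof.** Let $\xi,\xi'$ be independent standard Gaussian vectors, and put $\xi_\phi=\xi\cos\phi+\xi'\sin\phi$. For each $\phi$, the vector $\xi_\phi$ and its derivative $\dot\xi_\phi$ are independent standard Gaussians. Define
$$g(k)=\sum_lr_l(\mu_j+\xi)D(k,l),\qquad F(\phi)=\sum_kr_k(\mu_j+\xi_\phi)g(k).$$
Then
$$\mathbb EF(0)=2\sum_{k<l}w^j_{kl}D(k,l),\qquad\mathbb EF(\pi/2)=2\sum_{k<l}\Pi_{jk}\Pi_{jl}D(k,l).$$
With $r$ evaluated at $\mu_j+\xi_\phi$, differentiation gives
$$F'(\phi)=\sum_{k<l}r_kr_l\,(g(k)-g(l))\,\langle\theta_k-\theta_l,\dot\xi_\phi\rangle.$$
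The triangle inequality gives the deterministic bound $|g(k)-g(l)|\le D(k,l)$. Hence $\mathbb E|F'(\phi)|\le\sum_{k<l}w^j_{kl}\ell_{kl}D(k,l)$. Integrate over $[0,\pi/2]$ and use $\pi/2\le2$. ∎

**Lemma C3.** *For every $\theta$ and every permutation $\pi$,*
$$\sum_{j,k}\Pi_{jk}|\mu_j-\theta_k|^2\le\sum_j|\mu_j-\theta_{\pi(j)}|^2+2\sum_{j,k}\Pi_{jk}\langle\theta_k-\mu_j,\nu_{jk}\rangle+2\sum_{j,k}\Pi_{jk}\log\frac1{\Pi_{jk}}.$$

**Proof.** Put $g_k=b_k-|X-\theta_k|^2/2$. Pointwise,
$$g_{\pi(j)}\le\log\sum_ke^{g_k}=\sum_kr_kg_k+\sum_kr_k\log(1/r_k).$$
Take $\mathbb E_j$, use concavity of entropy, and sum over $j$. The terms $b_k$ cancel because the columns of $\Pi$ sum to one. Expanding $|\mu_j+\xi-\theta_k|^2$ gives the claim. ∎

**Lemma C4.** *If $|\theta_k-\mu_k|\le\Delta/8$ for all $k$, then $\|J(\theta)\|\le500K^2e^{-\Delta^2/108}$.*

**Proof.** Put $d_{jk}=|\mu_j-\mu_k|$, and let
$$A=\sum_{j\ne k}\Pi_{jk}d_{jk}^2,\qquad B=\sum_{j\ne k}h(\Pi_{jk}).$$
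We apply Lemma C3 with the identity permutation and estimate its terms.

- For $k\ne j$, we have $|\mu_j-\theta_k|^2-|\mu_j-\theta_j|^2\ge\frac34d_{jk}^2$.
- Since $\sum_k\Pi_{jk}\nu_{jk}=0$, we may replace $\theta_k-\mu_j$ by $\theta_k-\theta_j$ in the inner products. Also, $2|\theta_k-\theta_j||\nu_{jk}|\le\frac52d_{jk}|\nu_{jk}|\le\frac14d_{jk}^2+\frac{25}4|\nu_{jk}|^2$. These terms therefore contribute at most $A/4+25B$.
- Since $\Pi_{jj}\log(1/\Pi_{jj})\le1-\Pi_{jj}$, the entropy terms contribute at most $2B$.

It follows that $A\le54B$. Using $h(p)\le tp+e^{-t}$ with $t=\Delta^2/108$ gives
$$B\le A/108+K^2e^{-\Delta^2/108},\qquad\text{so}\qquad B\le2K^2e^{-\Delta^2/108}.$$
Finally, $q_{jk}\le\Pi_{jk}$ and $q_{kk}\le1-\Pi_{kk}=\sum_{j\ne k}\Pi_{jk}$. Lemma B2(iii) with $y_k=\mu_k$, together with subadditivity of $h$, gives $\|J\|\le4A+32B\le248B$. ∎
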